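# Privacy Thresholds of Query-Set-Size Control over Random Placements

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-set-size control answers an aggregate query only if it covers at least $k$ records. Nussbaum and Segal showed that, for vehicles on a line and any $k\ge4$, suitably chosen speeds keep one speed hidden from all minimum, maximum and median range queries. We determine how far this protection extends to $n$ vehicles placed uniformly at random in a cube of fixed dimension $d\ge2$. The speeds are arbitrary distinct numbers chosen independently of the positions, and the attacker knows the positions.

With high probability, the following hold. The threshold for hiding even one vehicle is $k=(d-2+o(1))\log_{5/4}\ln n$. The threshold for hiding a positive fraction is $k=(d-1+o(1))\log_{5/4}\ln n$, and above it the limiting fraction has a closed form. The first speeds to be protected in bulk lie at the 20th and 80th percentiles. When $k/\ln\ln n\to\infty$ and $k\le n^{1-\varepsilon}$, the exposed fraction is asymptotic to $\sqrt{2(d-1)\ln\ln n/k}$.

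## 1 Introduction

Databases that publish statistics about individuals often refuse queries that concern too few people. This safeguard has long been known to fail when the attacker may choose query sets freely. Denning, Denning and Schwartz [3] defeat it with trackers, and restrictions on the overlap between queries can also be overcome [4, 5]. Wang, Wijesekera and Jajodia [6] give attacks that use only sums over multidimensional ranges.

Nussbaum and Segal [1] study the safeguard for vehicles on a line, in the plane and in space. They attack average queries in all three models. For minimum, maximum and median queries they obtain a positive result on the line: for $k\ge4$, some assignment of speeds leaves one speed undiscoverable (their Lemmas 2.1 and 2.2). A database owner, however, cannot choose the speeds, and needs to protect more than one vehicle. Their later article [2] proposes a probabilistic measure of privacy. Its abstract, the only part we have seen, announces no threshold results.

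We ask how large $k$ must be when the data has not been arranged in the owner's favor. For random placements, with speeds independent of positions, we prove lower bounds on $k$ and matching upper bounds, including the leading constants. No constant $k$ protects a positive fraction of the vehicles in the plane, and no constant $k$ protects any vehicle in space.

The closest mathematical work concerns random points and axis-parallel boxes. Chen, Pach, Szegedy and Tardos [7] use the fact that boxes of very different shapes behave almost independently. Jin, Kwan and Lichev [8] extend their analysis to dimension $d$, where a typical point lies in order $(\ln n)^{d-1}$ two-point ranges. We borrow this view of the geometry. Those papers bound independence and chromatic numbers, whereas we need ranges of growing size, medians, and a guarantee for every vehicle at once. Identifying a record from two equal answers is a classical device [5]. The iterated logarithm in our result for large $k$ is of the kind found by Darling and Erdős [9] for normalized sums.

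Section 2 gives the model and the results. Section 3 presents the attack, Section 4 shows that its thresholds cannot be improved, and Section 5 treats large $k$. Section 6 concludes.

## 2 $k$-Limited Queries over Random Placements

### 2.1 Dataset and Query Models

**Dataset model.** Fix $d\ge2$. The positions $x_v$ of $n$ vehicles are independent and uniform in $[0,1]^d$. Almost surely no two vehicles share a coordinate. Only the order along each axis matters, so replacing coordinates by ranks gives a placement in the discrete model of [1].

The speeds $s_v$ are distinct real numbers chosen independently of the positions. The counts defined below depend on the speeds only through their order, and by symmetry every order gives the same distribution. In the proofs we therefore take the speeds to be independent and uniform in $(0,1)$.

**Query model.** A *range* is a closed axis-parallel box. If it holds at least $k\ge4$ vehicles, the queries $F_{min}$, $F_{max}$ and $F_{med}$ return its minimum, maximum and lower median speed. Otherwise they are refused.

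- A vehicle is *hidden* if no query returns its speed. A small change in that speed changes no answer, so no attacker can determine it. This is the protection established in [1].
- A vehicle $v$ is *exposed* if two queries return the same value and their ranges have only the vehicle $v$ in common. An attacker who knows the positions then knows that this value is $s_v$.

Let $H$ and $X$ be the numbers of hidden and exposed vehicles. Clearly $H\le n-X$.

We write $\ell=\ln n$ and $\lambda=\ln\ln n$. For $\alpha\in\mathbb Z_{\ge0}^d$, let $|\alpha|=\sum_i\alpha_i$. Vectors are compared coordinatewise. "Whp" means with probability tending to $1$, and $n$ is always assumed large.

### 2.2 The Privacy Thresholds

**Theorem 2.1.** *In the model of Section 2.1, let $k=(\kappa+o(1))\log_{5/4}\ln n$ for a constant $\kappa\ge0$. The following hold whp.*

*(a) If $\kappa<d-2$, every vehicle is exposed.*

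*(b) If $d-2<\kappa<d-1$, both $H$ and $n-X$ equal*
$$n\exp\left(-(\ln n)^{d-1-\kappa+o(1)}\right).$$

*(c) If $\kappa\ge d-1$ and $\theta=(4/5)^{(d-1)/\kappa}$, both $H$ and $n-X$ equal*
$$\left(2\theta-1-\sqrt{1-\theta^2}+o(1)\right)n.$$

The limiting fraction in (c) is zero at $\kappa=d-1$. Lowering $k$ only adds queries, so all but $o(n)$ vehicles are exposed whenever $\kappa\le d-1$.

**Theorem 2.2.** *In the same model, let $k/\ln\ln n\to\infty$ and $k\le n^{1-\varepsilon}$ for a constant $\varepsilon>0$. Then whp both $X$ and $n-H$ equal*
$$(1+o(1))\,n\sqrt{\frac{2(d-1)\ln\ln n}{k}}.$$

### 2.3 The Case of a Single Range

The constants in Theorem 2.1 come from the function
$$\rho(u)=\max\left\{u,\ 1-u,\ 2\sqrt{u(1-u)}\right\}.$$
Its minimum is $4/5$, attained at $u=1/5$ and $u=4/5$. For $4/5\le\theta<1$, the set $\{u:\rho(u)<\theta\}$ consists of the interval
$$1-\theta<u<\tfrac12\left(1-\sqrt{1-\theta^2}\right)\tag{1}$$
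and its reflection about $1/2$. Its measure is $2\theta-1-\sqrt{1-\theta^2}$.

**Lemma 2.3.** *Fix the positions and a range holding $t\ge k$ vehicles, including $v$. Given $s_v=u$, the probability that one of the three queries on this range returns $s_v$ lies between $\rho(u)^t/(3t)$ and $5\rho(u)^t$.*

*Proof.* Write $\rho=\rho(u)$ and $a=2\sqrt{u(1-u)}$. The speed $s_v$ is the minimum with probability $(1-u)^{t-1}$ and the maximum with probability $u^{t-1}$. It is the median with probability
$$\binom{2r}{r}2^{-2r}a^{2r}\quad\text{if }t=2r+1,\qquad \binom{2r+1}{r}2^{-2r-1}\cdot2(1-u)a^{2r}\quad\text{if }t=2r+2.$$
Each of the three probabilities is at most $\rho^{t-2}$, and $3\rho^{t-2}\le5\rho^t$.

If $\rho$ equals $u$ or $1-u$, the lower bound is immediate. Otherwise $\rho=a$ and $2(1-u)\ge2/5$. The bound then follows because the largest of the $t$ coefficients $\binom{t-1}{i}$ is at least $2^{t-1}/t$. ∎

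On a line, ranges cut out at most $t$ sets of size $t$ containing $v$. So $s_v$ is returned with probability at most $5\sum_{t\ge k}t\rho(u)^t$, and the expected hidden fraction tends to $1$ as $k$ grows, uniformly in $n$. The dependence on $n$ thus begins in the plane.

## 3 Privacy Attack with $F_{min}$, $F_{max}$ and $F_{med}$

### 3.1 Ranges of Many Shapes

Fix a target $v$, its position, and one of the $2^d$ orthants with apex $x_v$. For a point of this orthant, let $y_i\ge0$ be its distance from $x_v$ along axis $i$.

Given $1\le M\le2n^{1-\varepsilon}$, let $m$ be the largest integer with $n\ell^{-d-m}\ge M$, and define $b\le1/\ell$ by $nb^d\ell^{-m}=M$. Call the orthant *available* if its part with all $y_i\le b$ lies in the unit cube. Some orthant is always available, and we use only available ones.

For $\alpha,\beta\in\mathbb Z_{\ge0}^d$ with $|\alpha|=m$, define the box and the cell
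$$B_\alpha=\{0\le y_i\le b\ell^{-\alpha_i}\ \text{for all }i\},\qquad C_\beta=\{b\ell^{-\beta_i-1}<y_i\le b\ell^{-\beta_i}\ \text{for all }i\}.$$
Each box has volume $M/n$. Since $m=\ln(n/M)/\lambda-O(1)$, the number of boxes is
$$N=\binom{m+d-1}{d-1}=\ell^{d-1-o(1)}.$$
Up to a null set, $B_\alpha$ is the disjoint union of the cells $C_\beta$ with $\beta\ge\alpha$, and
$$n\operatorname{vol}(C_\beta)=M(1-1/\ell)^d\,\ell^{m-|\beta|}.\tag{2}$$

A *blocker* is a vehicle in a cell with $|\beta|>m$. Apart from $v$, the box $B_\alpha$ holds only blockers and the vehicles of $C_\alpha$. In particular, two boxes without blockers share only $v$.

### 3.2 The Attack for $k=O(\ln\ln n)$

Model: a random placement with known positions.
Queries: $F_{min}$, $F_{max}$, $F_{med}$.
Attack: find $s_v$.

- Build the boxes $B_\alpha$ with $M=\lambda^2$.
- Discard each box that holds a blocker or fewer than $k$ vehicles.
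- In each remaining box, move one face toward $x_v$ until exactly $k$ vehicles remain.
- Run the three queries on each resulting range. If two different ranges return the same value, output it.

We call this procedure $ALG_v$. It makes at most $3N=O(\ell^{d-1})$ nonadaptive queries, and any value it outputs is $s_v$.

A single blocker very close to $v$ can eliminate many boxes, and some of the $n$ targets will have such a blocker. The next lemma shows that for $d\ge3$ enough boxes survive for all targets simultaneously.

**Lemma 3.1.** *There is a constant $c_d>0$, with $c_d>1$ when $d\ge3$, such that the following holds for $k=O(\lambda)$. For every position of $v$, with probability at least $1-n^{-c_d}$, $ALG_v$ retains $\Omega(N)$ boxes.*

*Proof.* **Effect of one blocker.** Let $|\beta|=m+j$ with $j\ge1$, and let $g(\beta)$ be the number of boxes containing $C_\beta$. For each such box, $\beta-\alpha$ is a nonnegative vector with sum $j$. Hence
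$$g(\beta)\le\binom{j+d-1}{d-1}\le(j+1)^{d-1}.$$
We claim that
$$g(\beta)/N\le\gamma j/m,\tag{3}$$
where $\gamma=2$ for $d=2$, and $\gamma<1$ is a constant for $d\ge3$. For $d=2$ this follows from $g(\beta)\le2j$ and $N=m+1$. For $d\ge3$, set $\eta=4^{-d}$, $\gamma=1-\eta/3$ and $z=j/m$. There are three cases.

1. If $z\le1-\eta/2$, then
$$\frac{g(\beta)}N\le\prod_{i=1}^{d-1}\frac{j+i}{m+i}\le\frac{(j+1)(j+2)}{m^2}\le z\left(z+\frac5m\right)\le\gamma z.$$
2. If $1-\eta/2<z\le1.1$, then $|\beta|\le2.1m$, so $\beta_i\le0.7m$ for some $i$. No box with $\alpha_i>0.7m$ contains $C_\beta$. The proportion of such boxes tends to $0.3^{d-1}>\eta$. Thus $g(\beta)/N\le1-\eta\le\gamma z$.
3. If $z>1.1$, then $g(\beta)/N\le1\le\gamma z$.

**Effect of all blockers.** Let $Z$ be the sum of $g(\beta)$ over all blockers, where $C_\beta$ is the blocker's cell. At most $Z$ boxes hold a blocker. Fix $\sigma\in(0,1)$, with $\sigma^2>\gamma$ if $d\ge3$, and put
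$$\tau=\frac{\sigma m\lambda}{\gamma N}.$$
By (3), $e^{\tau g(\beta)}\le\ell^{\sigma j}$, and therefore $e^{\tau g(\beta)}-1\le\tau(j+1)^{d-1}\ell^{\sigma j}$. There are at most $N(j+1)^{d-1}$ cells with $|\beta|=m+j$. Independence of the positions and (2) give
$$\ln\mathbb E e^{\tau Z}\le\sum_{|\beta|>m}n\operatorname{vol}(C_\beta)\left(e^{\tau g(\beta)}-1\right)\le\tau NM\sum_{j\ge1}(j+1)^{2d-2}\ell^{-(1-\sigma)j}=o(\tau N).$$
Since $m\lambda=(1+o(1))\ell$, Markov's inequality yields
$$\Pr(Z\ge\sigma N)\le e^{-(\sigma-o(1))\tau N}=n^{-\sigma^2/\gamma+o(1)}.$$

**Boxes with too few vehicles.** Let $a=\lceil(1-\sigma)N/2\rceil$, and fix $a$ of the cells $C_\alpha$ with $|\alpha|=m$. The number of vehicles in their union is binomial with mean at least $aM/2$. By Chernoff's bound, it is below $ak\le aM/4$ with probability at most $e^{-aM/16}$. So the probability that some $a$ of these cells each hold fewer than $k$ vehicles is at most $2^Ne^{-aM/16}$. This is $n^{-\omega(1)}$, because $M\to\infty$ and $NM=\Omega(\ell\lambda)$.

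Outside these two events, at least $(1-\sigma)N-a=\Omega(N)$ boxes remain. Any positive $c_d<\sigma^2/\gamma$ is therefore valid. ∎

**Lemma 3.2.** *For $k=O(\lambda)$, uniformly in $u$,*
$$\Pr(v\text{ is not exposed}\mid s_v=u)\le2\exp\left(-\ell^{d-1-o(1)}\rho(u)^k\right)+n^{-c_d}.$$

*Proof.* Fix positions for which $\Omega(N)$ boxes remain. The resulting ranges share only $v$. Given $s_v=u$, they therefore return $s_v$ independently, each with probability at least $\rho(u)^k/(3k)$ by Lemma 2.3. Split them into two nearly equal families. If a range in each family returns $s_v$, then $v$ is exposed. Each family fails with probability at most $\exp(-\Omega(N\rho(u)^k/k))$. ∎

## 4 Analysis of Hidden Vehicles

### 4.1 Counting the Useful Queries

We must now account for every possible query. A *group of $v$* is the set of vehicles in some range containing $v$. By moving faces outward one at a time, a group can be extended to a group of any larger size up to $n$.

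For $\alpha\in\mathbb Z_{\ge0}^d$, let $Q_\alpha$ be the box centered at $x_v$ with half-sides $2^{-\alpha_i}$. For a constant $A$, put
$$h_t=\max\left\{0,\left\lfloor\log_2\frac{n}{At}\right\rfloor\right\}.$$
The $O(\ell^{d-1})$ boxes $Q_\alpha$ with $|\alpha|=h_t$ are the *$t$-containers*. Call $v$ *$t$-regular* if every group of $v$ of size $t$ lies in a $t$-container, and every $t$-container holds at most $2^{d+3}At$ vehicles.

**Lemma 4.1.** *For every $c>0$ there is an $A$ such that, whenever $c\lambda\le t\le n$, the vehicle $v$ is $t$-regular with probability at least $1-e^{-t}$.*

*Proof.* Fix $x_v$. Given a group of size $t$, let $r_i$ be the largest distance of a member from $x_v$ along axis $i$. Define $\beta$ by $2^{-\beta_i-1}<r_i\le2^{-\beta_i}$. If $|\beta|\ge h_t$, the group lies in $Q_\beta$, and hence in a $t$-container.

Otherwise $h_t\ge1$, and we choose $\alpha\ge\beta$ with $|\alpha|=h_t$. The bounding box of the group contains a box with corner $x_v$ and sides $2^{-\alpha_i-1}$. This box lies in the cube, has volume at least $At/(2^dn)$, and holds at most $t$ vehicles. There are $O(\ell^{d-1})$ candidates for it. For large $A$, Chernoff's bound shows that each candidate holds so few vehicles with probability at most $\exp(-At/2^{d+4})$.

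Each $t$-container has volume at most $2^{d+1}At/n$, so it is overfull with probability at most $e^{-At}$. Finally, $\ell^{d-1}\le e^{(d-1)t/c}$. A union bound proves the lemma for large $A$. ∎

From now on $k\ge c\lambda$ for a constant $c>0$. Call $v$ *regular* if it is $t$-regular for all $k\le t\le n$. This fails with probability at most $2e^{-k}$. A group is determined by the vehicles on the $2d$ faces of its bounding box, so for $t\ge k$,
$$\text{a regular vehicle has }O(\ell^{d-1}t^{2d})\text{ groups of size }t.\tag{4}$$

### 4.2 Hiding Between the Two Thresholds

When $\kappa<d-1$, many ranges are expected to return $s_v$, and a union bound is of no use. We use the Lovász local lemma [10, Lemma 5.1.1] in the following form. Suppose each of finitely many events $E_S$ is mutually independent of the events not adjacent to it, and numbers $z_S\in[0,1)$ satisfy $\Pr(E_S)\le z_S\prod_{S'\sim S}(1-z_{S'})$. Then no event occurs with probability at least $\prod_S(1-z_S)$.

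Put $h^*=\lceil\log_2(n\ell^d)\rceil$. Call $v$ *good* if it is regular and no other vehicle lies in a box $Q_\alpha$ with $|\alpha|=h^*$. These boxes have total volume $O(1/(n\ell))$, so $v$ is good with probability $1-o(1)$.

**Lemma 4.2.** *Let $k=\Theta(\lambda)$, and fix $4/5<r_0<r<1$. For any positions at which $v$ is good, and any $u$ with $\rho(u)\le r_0$,*
$$\Pr(v\text{ is hidden}\mid\text{positions},\ s_v=u)\ge\exp\left(-\ell^{d-1+o(1)}r^k\right).$$

*Proof.* For a vehicle $w\ne v$, let $\beta$ be the largest vector with $x_w\in Q_\beta$. Goodness gives $|\beta|<h^*$. For $t\ge k$ we have $h^*-h_t=O(\lambda+\ln t)=O(t)$. So $w$ lies in at most $(h^*-h_t+1)^{d-1}=O(t^{d-1})$ of the $t$-containers, and hence in $O(t^{3d})$ groups of $v$ of size $t$.

For each group $S$ of $v$ with $|S|\ge k$, let $E_S$ be the event that a query on $S$ returns $s_v$. Two events are adjacent when their groups share a vehicle other than $v$. Set $z_S=5r^{|S|}\le1/2$. Uniformly in $S$,
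$$\sum_{S'\sim S}z_{S'}\le|S|\sum_{t\ge k}O(t^{3d})r^t=o(|S|).$$
Using $1-z\ge e^{-2z}$ for $0\le z\le1/2$, and then Lemma 2.3, we get
$$z_S\prod_{S'\sim S}(1-z_{S'})\ge5\left(re^{-o(1)}\right)^{|S|}\ge5r_0^{|S|}\ge\Pr(E_S).$$
Thus $v$ is hidden with probability at least $\exp(-2\sum_Sz_S)$. By (4), $\sum_Sz_S=O(\ell^{d-1}k^{2d}r^k)$. ∎

### 4.3 Proof of Theorem 2.1

Note that $\rho(u)^k\ge(4/5)^k=\ell^{-\kappa+o(1)}$ for all $u$.

**Case (a): $\kappa<d-2$.** Here $d\ge3$, so $c_d>1$. Also $d-1-\kappa>1$. By Lemma 3.2, each vehicle fails to be exposed with probability $o(1/n)$. A union bound finishes this case.

**Case (b): $d-2<\kappa<d-1$.** Since $0<d-1-\kappa<1$, Lemma 3.2 and Markov's inequality give, whp,
$$n-X\le n\exp\left(-\ell^{d-1-\kappa-o(1)}\right).$$

It remains to bound $H$ from below. Fix $4/5<r_0<r<1$ and write $r^k=\ell^{-\kappa'+o(1)}$. The constant $\kappa'$ increases to $\kappa$ as $r$ decreases to $4/5$, so we may assume $\kappa'>d-2$. The set $I=\{u:\rho(u)\le r_0\}$ has positive measure.

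Let $T=\lceil\ell^2\rceil$. Call $v$ *locally hidden* if $s_v\in I$ and no query on at most $T$ vehicles returns $s_v$. Ranges cut out at most $n^{2d}$ nonempty sets. By Lemma 2.3, the probability that some locally hidden vehicle is not hidden is at most $5n^{2d+1}r_0^T=o(1)$.

Whp at least $n/2$ vehicles are good and, by Lemma 4.1, all vehicles are $T$-regular. Fix such positions. Let $\Gamma(v)$ be the union of the groups of $v$ of size at most $T$. It is covered by the $T$-containers, so $|\Gamma(v)|\le D$ for some $D=O(\ell^{d+1})$. The relation $w\in\Gamma(v)$ is symmetric, so $\Gamma(v)$ meets $\Gamma(v')$ for at most $D^2$ vehicles $v'$. We can therefore select greedily at least $n/(2D^2)$ good vehicles whose sets $\Gamma(v)$ are disjoint.

Whether $v$ is locally hidden depends only on the speeds in $\Gamma(v)$. These events are thus independent for the selected vehicles. By Lemma 4.2, the expected number that occur is at least
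$$\frac{n|I|}{2D^2}\exp\left(-\ell^{d-1-\kappa'+o(1)}\right)=n\exp\left(-\ell^{d-1-\kappa'+o(1)}\right).$$
This tends to infinity, since $d-1-\kappa'<1$. By Chernoff's bound, $H$ is whp at least half of it. Letting $r$ decrease to $4/5$ finishes this case.

**Case (c): $\kappa\ge d-1$.** Here $\theta^k=\ell^{-(d-1)+o(1)}$. Fix $u$ and condition on $s_v=u$. If $\rho(u)>\theta$, then $v$ is exposed whp by Lemma 3.2. If $\rho(u)<\theta$, then (4) and Lemma 2.3 bound the probability that $v$ is not hidden by
$$2e^{-k}+O(\ell^{d-1})\sum_{t\ge k}t^{2d}\rho(u)^t\le2e^{-k}+\ell^{o(1)}\left(\rho(u)/\theta\right)^k=o(1).$$
Only finitely many $u$ satisfy $\rho(u)=\theta$. By dominated convergence and Markov's inequality, whp all but $o(n)$ vehicles are hidden if $\rho(s_v)<\theta$ and exposed otherwise. The law of large numbers and (1) give the stated count. ∎

The last case also identifies the protected vehicles. Up to $o(n)$ exceptions, they are those whose speed quantile lies in the interval (1) or its reflection. As $\kappa$ decreases to $d-1$, these intervals shrink to $1/5$ and $4/5$.

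## 5 The Case of Large $k$

Assume the hypotheses of Theorem 2.2, fix $0<\eta<1/10$, and put
$$\delta=\sqrt{\frac{(d-1)\lambda}{2k}}.$$
Then $\delta\to0$ and $\delta n\to\infty$. We must show that $X$ and $n-H$ are both $(2+o(1))\delta n$.

Given $s_v=u$, assign each other vehicle the sign $+1$ if it is faster than $v$, and $-1$ otherwise. The signs are independent with mean $1-2u$. Let $\Delta(R)$ be their sum in a region $R$. For a range $R$ containing $v$, the median is $s_v$ exactly when $\Delta(R)\in\{0,1\}$.

### 5.1 Privacy Attack with $F_{med}$

**Lemma 5.1.** *Given $s_v=u$ with $|u-1/2|\le(1-\eta)\delta$, the vehicle $v$ is exposed with probability $1-o(1)$, uniformly in $u$.*

*Proof.* Use the boxes of Section 3.1 with $M=(1+\eta/2)k$. Whp all orthants at $v$ are available. Fix one, and reveal all positions and the speeds of its blockers. Call $\alpha$ *usable* if $C_\alpha$ holds between $k$ and $(1+\eta)k$ vehicles, and the signs of the blockers in $B_\alpha$ sum to at most $\sqrt k$ in absolute value.

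The number of vehicles in $C_\alpha$ is binomial with mean $(1+\eta/2+o(1))k$. The expected number of blockers in $B_\alpha$ is at most $dM/\ell$. Their sign sum therefore has mean $O(\delta k/\ell)=o(\sqrt k)$ and variance $O(k/\ell)$. By Chebyshev's inequality, each $\alpha$ is usable with probability $1-o(1)$. So whp at least $N/2$ are usable.

Given what has been revealed, the sums $\Delta(C_\alpha)$ are independent. For usable $\alpha$, this sum has $t\in[k,(1+\eta)k]$ terms. Its mean is at most $(z-1)\sqrt t$ in absolute value, where
$$z=1+2(1-\eta)\delta\sqrt{(1+\eta)k}.$$
We have $z\to\infty$, $z=o(\sqrt t)$ and $u\to1/2$. By Stirling's formula, each of the $\Omega(\sqrt t)$ attainable values between $z\sqrt t$ and $(z+1)\sqrt t$ below the mean has probability at least $t^{-1/2}e^{-(1+o(1))z^2/2}$. Since $(1-\eta)^2(1+\eta)<1-\eta$,
$$\Pr\left(\Delta(C_\alpha)<-\sqrt k\right)\ge e^{-(1+o(1))z^2/2}\ge\ell^{-(1-\eta)(d-1)}.$$
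The same bound holds for $\Delta(C_\alpha)>\sqrt k$. As $N=\ell^{d-1-o(1)}$, whp there are usable $\alpha,\alpha'$ with $\Delta(B_\alpha)<0<\Delta(B_{\alpha'})$.

Grow $B_\alpha$ to the smallest box containing both, and then shrink it to $B_{\alpha'}$, moving one face at a time. Every intermediate range has corner $x_v$ and holds at least $k$ vehicles. The sum $\Delta$ changes in steps of $1$, so one of these ranges has $\Delta=0$ and median $s_v$. The same argument applies in the opposite orthant. The two ranges obtained share only $v$. ∎

### 5.2 Limits of Any Attack

**Lemma 5.2.** *The probability that $v$ is not hidden is at most $(2+10\eta+o(1))\delta$.*

*Proof.* Since $2e^{-k}=o(\delta)$, we may fix positions at which $v$ is regular. Set aside the speeds within $\eta\delta$ of $0$ or $1$, and those within $(1+4\eta)\delta$ of $1/2$. They have total measure $(2+10\eta)\delta$. Let $s_v=u$ be any other speed.

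**Minimum and maximum.** In a group of size $t\ge k$, the speed $s_v$ is extreme with probability at most $2e^{-\eta\delta(t-1)}\le2e^{-\eta\sqrt{\lambda t}/2}$. Uniformly for $t\ge k$, we have $\lambda+\ln t=o(\sqrt{\lambda t})$. By (4), the total over all groups is at most $\sum_{t\ge k}t^{-2}=o(\delta)$.

**A maximal inequality.** Let $W(R)=\Delta(R)-\mathbb E\Delta(R)$. For a fixed range $R^+$ that contains $v$ and holds at most $L$ vehicles, we claim that for $y>0$,
$$\Pr\left(\max_{x_v\in R\subseteq R^+}|W(R)|\ge y\right)\le2\cdot4^{2d}e^{-y^2/(2L)}.\tag{5}$$
We follow Cairoli's iteration of Doob's inequality [11]. Describe $R$ by the $2d$ distances from $x_v$ to its faces. As one distance increases, $W(R)$ is a martingale with respect to the signs of the vehicles on the inner side of that face's hyperplane. This filtration does not depend on the other distances. Hence, for real $s$, the maximum of $e^{sW(R)/2}$ over any set of values of the other distances is a nonnegative submartingale. Applying Doob's $L^2$ inequality to each distance in turn, and then Hoeffding's lemma, gives
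$$\mathbb E\max_Re^{sW(R)}\le4^{2d}\,\mathbb Ee^{sW(R^+)}\le4^{2d}e^{s^2L/2}.$$
Markov's inequality with $s=\pm y/L$ proves (5).

**Median.** Write $|u-1/2|=a\delta$, where $a\ge1+4\eta$, and let $t_j=(1+\eta)^jk$. Consider the groups of size $t\in[t_j,t_{j+1})$, and put $T=\min\{n,\lfloor t_{j+1}\rfloor\}$. Each such group lies in a $T$-container.

Along each axis, cut each container into $O(1)$ slabs holding at most $\eta T/(2d)$ vehicles each. Here constants may depend on $\eta$. Moving the faces of a group's bounding box $R$ outward to slab boundaries adds at most $\eta T$ vehicles. Thus all these boxes $R$ lie inside $O(\ell^{d-1})$ fixed ranges $R^+$, each holding at most $(1+\eta)^2t_j$ vehicles.

If the median of $R$ is $s_v$, then, because $\delta k\to\infty$,
$$|W(R)|\ge2a\delta(t_j-1)-1\ge2(1-\eta)a\delta t_j.$$
By (5), the probability that any median query returns $s_v$ is at most
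$$O(\ell^{d-1})\sum_{j\ge0}e^{-2(1-4\eta)a^2\delta^2t_j}=O\left(\ell^{(d-1)(1-(1-4\eta)a^2)}\right).$$
Since $(1-4\eta)(1+4\eta)^2>1$, the integral of this bound over $a\ge1+4\eta$ tends to zero. Its integral over the remaining speeds $u$ is therefore $o(\delta)$. ∎

*Proof of Theorem 2.2.* Whp $(2-2\eta+o(1))\delta n$ vehicles have speeds in the interval of Lemma 5.1. By that lemma and Markov's inequality, whp all but $o(\delta n)$ of them are exposed. As $\eta$ is arbitrary, whp
$$n-H\ge X\ge(2-o(1))\delta n.$$
Lemma 5.2 likewise gives $\mathbb E(n-H)\le(2+o(1))\delta n$. A nonnegative variable that is whp at least $2-o(1)$, and has mean at most $2+o(1)$, converges to $2$ in probability. Applying this to $(n-H)/(\delta n)$ proves the theorem. ∎

## 6 Conclusions

For random placements in dimension $d\ge2$, with speeds independent of positions, we have determined asymptotically how much protection query-set-size control offers against minimum, maximum and median queries. Hiding one vehicle and hiding a positive fraction have different thresholds, which lie $(1+o(1))\log_{5/4}\ln n$ apart. The lower bound for each is attained by a nonadaptive attack with polylogarithmically many queries per target.

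The results are asymptotic, and $\ln\ln n$ grows slowly, so they do not by themselves recommend a value of $k$ for a given database. As in [1], a hidden speed is protected from exact recovery, although the answers may confine it to an interval. We have not determined the finer behavior at $\kappa=d-2$. It also remains open whether speeds chosen after seeing the random placement can achieve a larger hidden fraction than Theorem 2.1(c) gives.
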